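# Growth and chordality characterise the learnability of deterministic stream X-machines from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extended finite state machine couples a small control with a large memory. Even when the memory operations are known, the existing approach to learning the control from queries goes through an automaton that unfolds the memory. This paper determines when that cost can be avoided. For stream X-machines whose memory is a finitely generated cancellative monoid, a class that contains counters, stacks and all finitely generated groups, we prove that polynomial time learning with hypotheses of the same type is possible if and only if the memory has polynomial growth. The result is unconditional. For a single stack and $n$ control states, either the number of queries or the size of a hypothesis must be $2^{n^{\Omega(1)}}$, and the same holds for deterministic visibly pushdown automata. Arbitrary hypotheses move the boundary. Under a standard cryptographic assumption, machines with a partially commutative memory are learnable in polynomial time if and only if the commutation graph is chordal.

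*Keywords:* learning from queries, extended finite state machines, X-machines, visibly pushdown automata, growth of monoids, chordal graphs

## 1. Introduction

Angluin's $L^*$ algorithm [1] learns a finite automaton in polynomial time from membership and equivalence queries. Systems that handle data are better described by extended models, such as stream X-machines [2], in which a few control states drive a memory with very many values. The natural aim is to learn such a model at a cost governed by its control, whatever the number of memory values.

Ipate, Gheorghe and Lefticaru [3] study this task for known memory operations and an unknown control. They treat the sequences of operations that the memory cannot execute as "don't care" sequences, and adapt the algorithm of Chen et al. [4] for separating automata. The intermediate 3-valued automaton must, however, recognise the executable sequences. For a binary stack of depth $d$ it has at least $2^d$ states, even if the control has just one. They do not decide whether this cost belongs to the method or to the problem.

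Related work does not decide it either. Laumen, Snel and Vaandrager [5] give an exponential upper bound on the queries of their algorithm for separating automata, and ask whether polynomially many can suffice. Deterministic one-counter automata are learnable in polynomial time from shortest counterexamples [6]. Deterministic visibly pushdown automata [7] are learnable in time polynomial in a canonical form [8], which may be exponentially larger than the smallest automaton. Their minimisation is NP-complete [9]. Michaliszyn and Otop [10] give negative results for learning them in the classical setting, observe that exponentially long counterexamples are unavoidable, and obtain an efficient learner by giving it access to the stack. Memories defined by graphs have been classified with respect to emptiness and knapsack problems [11, 12, 13], but not, to our knowledge, with respect to learning.

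This paper gives two classifications. A learner is called *proper* if its hypotheses are deterministic machines over the same memory as the target. They need not be minimal.

- For every finitely generated cancellative monoid, proper learning takes polynomial time exactly when the monoid has polynomial growth (Theorem 5.2). Thus a proper learner can be efficient only when unfolding the memory is already efficient.
- For partially commutative memories, learning with arbitrary hypotheses takes polynomial time exactly when the commutation graph is chordal (Theorem 7.2). The negative half assumes pseudorandom functions.

For one stack, the lower bound on proper learning is $2^{n^{\Omega(1)}}$ (Theorem 5.1), and it extends to deterministic visibly pushdown automata (Corollary 5.1). It needs no complexity assumption, no minimality of hypotheses and no long counterexamples. We know of no earlier lower bound for these automata with all three properties.

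Sections 2 and 3 fix the notation and state the known results that we use. Section 4 formulates the problem. Sections 5, 6 and 7 contain the new results, and section 8 concludes.

## 2. Preliminaries

For an alphabet $A$, the set of sequences of length at most $\ell$ is $A^{\le \ell}$, and $\epsilon$ is the empty sequence. We write $[k]=\{1,\dots,k\}$. Logarithms have base 2. A deterministic finite automaton (*DFA*) is written $M=(A,Q,h,q_0,F)$ and accepts the language $L_M$.

A *scanner of width $w$* reads a bit string of fixed length once, either from left to right or from right to left. It has a register with at most $w$ values. Each update is a function of the register, the bit read and its position. The output is a function of the final register value.

A monoid $S$ is *cancellative* if each of $xy=xz$ and $yx=zx$ implies $y=z$. Given a finite generating set $V$, let $\gamma(\rho)$ be the number of elements represented by sequences in $V^{\le\rho}$. The monoid has *polynomial growth* if $\gamma$ is bounded by a polynomial.

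Let $G=(V,E)$ be a finite simple graph with $V\neq\emptyset$. The *trace monoid* $S_G$ is obtained from $V^*$ by letting adjacent vertices commute. It is cancellative, and its elements are called *traces*. Put
$$top(t)=\{v\in V \mid t=t'v \text{ for some trace } t'\}.$$
In any sequence representing $t$, the condition $v\in top(t)$ says that some occurrence of $v$ is followed only by neighbours of $v$. Hence $top(t)$ is a clique, and $top(tv)$ consists of $v$ and the neighbours of $v$ in $top(t)$.

A graph is *chordal* if it has no induced cycle of length at least 4. A chordal graph has a *clique tree* [14]. This is a finite tree whose nodes are cliques, such that every vertex and every edge lies in some node, and the nodes containing any given vertex form a subtree.

## 3. Background - stream X-machines, queries and growth

A *stream X-machine* $Z$ has a memory set $Mem$, an initial value $m_0$ and a finite set $\Phi$, its *type*, of partial *processing functions* $Mem\times\Sigma\longrightarrow\Gamma\times Mem$. Here $\Sigma$ and $\Gamma$ are the input and output alphabets. The control of $Z$ is a DFA $M_Z$ over $\Phi$ in which every state is final except a sink $rej$. When counting states, we include $rej$.

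The machine is *deterministic* (a *DSXM*) if the functions allowed in any one state have disjoint domains. A sequence in $\Phi^*$ is *realizable* if its functions can be applied in turn from $m_0$ on some input. The set of realizable sequences is $R_\Phi$. We put
$$L_Z=L_{M_Z}\cap R_\Phi .$$
This language is prefix-closed and determines the function $f_Z$ computed by $Z$. See [2, 3] for details.

We use two known theorems.

**Theorem 3.1** (Angluin [1]). *If $U$ is accepted by a DFA with $N$ states, then $L^*$ learns $U$ from membership and equivalence queries in time polynomial in $N$ and the length of the longest counterexample. Each conjecture is a DFA that classifies $\epsilon$ correctly.*

**Theorem 3.2** (Wolf [15], Gromov [16], Grigorchuk [17]). *Finitely generated virtually nilpotent groups have polynomial growth. A finitely generated cancellative monoid has polynomial growth if and only if it embeds in such a group.*

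Only section 7 uses the following assumption.

**Assumption 3.1.** *There are a constant $d\ge1$ and a pseudorandom family of functions $F_s:\{0,1\}^\lambda\longrightarrow\{0,1\}$, each computed by a branching program with at most $\lambda^d$ nodes when $\lambda$ is large.*

Pseudorandom means that no probabilistic polynomial time algorithm with oracle access distinguishes $F_s$, for a random key $s$, from a uniformly random function with non-negligible advantage. By [18, 19], the assumption follows from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption.

## 4. Motivation - learning the control over a known memory

**Definition 4.1.** *Let $S$ be a cancellative monoid with finite generating set $V$. The type $\Phi_S$ has $Mem=S$, $m_0=1$ and the following functions, for $v\in V$:*

- *$push_v$ replaces $m$ by $mv$;*
- *$pop_v$ is defined when $m=m'v$ for some $m'\in S$, and replaces $m$ by $m'$;*
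- *$none_v$ is defined when $pop_v$ is not, and keeps $m$;*
- *$empty$ is defined when $m=1$, and keeps $m$.*

*Each function reads its own name as input and writes it as output. Functions with empty domain are omitted.*

This type is output-distinguishable, as [3] requires. Every machine $Z$ of type $\Phi_S$ is deterministic, and $f_Z$ is the identity on $L_Z$. The value queries of [3] are therefore membership queries to $L_Z$.

**Example 4.1.** If $G$ is complete, then $S_G$ is a tuple of counters with zero tests. If $G$ has no edges, then $S_G$ is a stack. Adding a vertex adjacent to all the others adds an independent counter and preserves chordality. The cycle of length 4 gives two independent binary stacks.

The memory in [3] is finite. We obtain a finite problem by bounding the length of the sequences of interest, as is done for cover automata [20].

**Definition 4.2.** *A learner receives integers $n$ and $\ell$. The target is an unknown DSXM $Z$ of type $\Phi=\Phi_S$ with at most $n$ states. The learner may ask:*

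- membership queries, *which reveal whether a chosen sequence is in $L_Z$;*
- equivalence queries, *to which the oracle answers "yes" if the hypothesis agrees with $L_Z$ on $\Phi^{\le\ell}$, and otherwise gives a counterexample in $\Phi^{\le \ell}$.*

*The choice of counterexample may depend on earlier queries. The learner may be randomised, and must obtain "yes" with probability at least $2/3$ for every target and oracle.*

*$S$ is* learnable *if this can be done in time polynomial in $n+\ell$ with Boolean circuits as hypotheses. It is* properly learnable *if this can be done in such time with hypotheses $L_{Z'}$, where $Z'$ is a DSXM of type $\Phi$ given by its transition table.*

The monoid and its generators are fixed, and the polynomial may depend on them. For lower bounds on proper learners we use a measure that ignores computation.

**Definition 4.3.** *The* cost *of a proper learner on $(n,\ell)$ is the least $\kappa$ such that, for every target and oracle, with probability at least $2/3$ it obtains "yes" within $\kappa$ queries, using only hypotheses with at most $\kappa$ states.*

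**Note 4.1.** The size of hypotheses has to be counted. The halving algorithm [21] needs only $O(n\log n)$ equivalence queries, but its hypotheses are majority votes over all the remaining machines.

**Note 4.2.** Our results also hold for exact identification on all of $\Phi^*$, with time measured in $n$ and the length of the longest counterexample. The lower bound proofs apply unchanged, because they only use counterexamples of length at most $n$. For the upper bounds, double $\ell$ and restart whenever a counterexample is longer than $\ell$. To force termination, also submit the $i$-th machine of a fixed enumeration at the $i$-th restart. (Machines are then allowed as hypotheses alongside circuits.)

## 5. Proper learning and the growth of the memory

We construct a language that has no small machine, although a random small machine agrees with it on any given sequence with very high probability. The oracle can then answer according to this language for a long time without being contradicted. This way of proving lower bounds comes from approximate fingerprints [22] and certificates [23]. The work lies in building such a language from the operations of a prescribed memory.

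First we store bits in the memory.

**Definition 5.1.** *A $(D,\rho)$-code in $S$ consists of sequences $g_{i,0},g_{i,1}\in V^{\le\rho}$, $i\in[D]$, such that the $2^D$ elements $g(x)=g_{1,x_1}\cdots g_{D,x_D}$, $x\in\{0,1\}^D$, are distinct.*

**Lemma 5.1.** *If $\gamma(\rho)>4^D$, then $S$ has a $(D,\rho)$-code.*

PROOF. Take $g_{i,0}=\epsilon$ for all $i$. Suppose the first $i<D$ pairs give a set $P$ of $2^i$ distinct products. For $u,u'\in P$, the equation $ug=u'$ has at most one solution $g$, by left cancellation. Since $\gamma(\rho)>4^i$, some $g$ of length at most $\rho$ solves none of these equations. Then $Pg$ is disjoint from $P$, and it has $2^i$ elements by right cancellation. Take $g_{i+1,1}=g$. ∎

The stored bits will encode problems that are easy to solve backwards and hard to solve forwards, except by luck.

**Definition 5.2.** *A* puzzle *with parameters $(k,\beta,w,\delta,H)$ is a function $ans:\{0,1\}^\beta\longrightarrow[k]\cup\{\bot\}$, whose argument is split at a fixed position into a* table *followed by a* question*, with the following properties.*

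1. *A right-to-left scanner of width $w$ computes $ans$.*
2. *There is a distribution on left-to-right scanners of width $w$ such that, for each $u$ with $ans(u)\ne\bot$, the output on $u$ is always $ans(u)$ or $\bot$, and is $\bot$ with probability at most $\delta$. On other strings the output is any element of $[k]\cup\{\bot\}$.*
3. *For every colouring of the tables with fewer than $H$ colours, there are tables $T_1,\dots,T_k$ of one colour and a question $J$ with $ans(T_aJ)=a$ for all $a\in[k]$.*

The next three lemmas share the following setting. Fix a puzzle, integers $r,b\ge1$ with $H\le 2^{kb}$, a $(D,\rho)$-code with $D=r\beta$, and distinct generators $v_0,v_1$.

For a bit $e$, let $show(e)=push_{v_e}\,pop_{v_e}$, and extend $show$ to strings by concatenation. These sequences can always be executed and leave the memory unchanged. For $g\in V^*$, let $push(g)$ push the letters of $g$ in order, and let $pop(g)$ pop them in reverse order.

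For $x,x'\in\{0,1\}^D$, $y=(y_1,\dots,y_k)\in(\{0,1\}^b)^k$ and $z\in\{0,1\}^b$, define
$$
\begin{aligned}
write(x)&=show(x_1)\,push(g_{1,x_1})\cdots show(x_D)\,push(g_{D,x_D}),\\
read(x')&=show(x'_D)\,pop(g_{D,x'_D})\cdots show(x'_1)\,pop(g_{1,x'_1}).
\end{aligned}
$$
A *frame* is a sequence
$$write(x)\;show(y)\;show(z)\;read(x')\;empty .$$
It is realizable exactly when $g(x)=g(x')$, that is, when $x=x'$. In that case we denote it by $W(x,y,z)$.

Divide $x$ into $r$ consecutive blocks of $\beta$ bits. Call $W(x,y,z)$ *good* if all the blocks have the same answer $a\in[k]$ and $y_a=z$. Let $K$ consist of the good frames and all realizable proper prefixes of frames. Finally, put
$$\Lambda=(2\rho+3)\bigl(2D+(k+1)b\bigr)+3,\qquad n_0=(k+1)\max(w,2^b)\,\Lambda .$$
Every frame is shorter than $\Lambda$.

**Lemma 5.2.** *There is a distribution on DSXMs $Z$ with at most $n_0$ states such that, for each $p\in\Phi^*$, the languages $L_Z$ and $K$ disagree on $p$ with probability at most $\delta^r$.*

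PROOF. The prefixes of frames are accepted by a control with at most $\Lambda$ states. Each shown bit needs one branching state and two chains of at most $\rho+1$ further states. There are also the states before and after $empty$, and $rej$.

Choose $r$ independent scanners as in property 2. Equip the control with a *guess* in $[k]\cup\{\bot\}$, initially $\bot$, and a working register with $\max(w,2^b)$ values. They are used as follows.

- During $write(x)$, run the $i$-th scanner on the $i$-th block. The first output other than $\bot$ becomes the guess.
- During $show(y)\,show(z)$, if the guess is $a\in[k]$, store $y_a$ and compare it with $z$. If they differ, set the guess to $\bot$.
- During $read(x')$, compute the answer of each block by property 1. If it differs from the guess, set the guess to $\bot$.
- Allow the final $empty$ only if the guess is not $\bot$.

The resulting machine has at most $n_0$ states. It can disagree with $K$ only on realizable frames. In such a frame $x'=x$, so acceptance implies that the frame is good. A good frame is accepted unless all $r$ scanners output $\bot$, which has probability at most $\delta^r$. ∎

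**Lemma 5.3.** *Every DFA over $\Phi$ with fewer than $H$ states disagrees with $K$ on some realizable frame.*

PROOF. We construct $x^1,\dots,x^k$ block by block, so that every block of $x^a$ has answer $a$ and the $k$ writing sequences reach a common state after each block.

Suppose this has been done for $i<r$ blocks, with common state $q$. Colour each table by the state reached from $q$ when that table is written in block $i+1$. Property 3 gives $T_1,\dots,T_k$ and $J$. Append $T_aJ$ to $x^a$. The states agree after the tables, and hence also after the common question.

Thus all the sequences $write(x^a)$ reach one state. Since $2^{kb}\ge H$, there are $y\ne y'$ such that $show(y)$ and $show(y')$ lead from this state to the same state. Choose $a$ with $y_a\ne y'_a$. The DFA treats $W(x^a,y,y_a)$ and $W(x^a,y',y_a)$ alike, but only the first is good. ∎

**Lemma 5.4.** *For $\ell=n\ge n_0$, every proper learner has cost at least $\min(H,\frac23\delta^{-r})$.*

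PROOF. Suppose the cost is $\kappa<H$. For each hypothesis with at most $\kappa$ states, fix a frame given by Lemma 5.3. Let the oracle return this frame whenever it is a valid counterexample, and give any correct answer otherwise.

Fix the learner's random choices. Consider the imaginary run in which membership queries are answered according to $K$ and every hypothesis receives its fixed frame. Stop this run after $\kappa$ queries, or just before a hypothesis with more than $\kappa$ states. At most $\kappa$ sequences have been queried or returned, and they do not depend on the target.

Now draw the target from Lemma 5.2. With probability at least $1-\kappa\delta^r$, it agrees with $K$ on all these sequences. The real run then coincides with the imaginary one, in which there is no "yes". Averaging over the learner's choices, we find a target for which the learner succeeds within cost $\kappa$ with probability at most $\kappa\delta^r$. Hence $\kappa\delta^r\ge2/3$. ∎

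It remains to supply puzzles. We use two, built from the index function and from equality testing by hashing, both familiar from communication complexity [24].

**Lemma 5.5.** *For each power of two $k\ge2$, there is a puzzle with*
$$\beta=(k^2+2)\log k,\qquad w=k^3,\qquad \delta=1-k^{-2},\qquad H=2^k .$$

PROOF. A table has $k^2$ entries from $[k]$. A question is an index $j\in[k^2]$, and the answer is entry $j$.

A right-to-left scanner stores $j$ and then entry $j$. A left-to-right scanner has a uniformly chosen index $j_0$ built in. It stores entry $j_0$, outputs it if $j=j_0$, and outputs $\bot$ otherwise. This gives properties 1 and 2.

With fewer than $2^k$ colours, some colour has more than $k^{k^2}2^{-k}$ tables. This exceeds $(k-1)^{k^2}$, since $(1-1/k)^{k^2}\le e^{-k}$. So at some index $j$ the tables of that colour take all $k$ values, which gives property 3. ∎

**Theorem 5.1.** *Suppose two of the generators of $S$ freely generate a free monoid, as they do for a binary stack. Then every proper learner has cost $2^{\Omega(n^{1/10})}$ when $\ell=n$.*

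PROOF. Let these generators be $v_0,v_1$, and use the code $g_{i,e}=v_e$, with $\rho=1$. Take the puzzle of Lemma 5.5, with $r=k^3$ and $b=1$. Then $n_0=O(k^9\log k)$ and $\frac23\delta^{-r}\ge\frac23e^k\ge2^k$.

For large $n$, let $k$ be the largest power of two with $k^{10}\le n$. Then $n\ge n_0$, and Lemma 5.4 gives cost at least $2^k$, where $k>n^{1/10}/2$. ∎

A deterministic *visibly pushdown automaton* [7] has call, return and internal letters. It pushes a symbol on each call and pops one on each return, and it inspects the stack only when popping. Unlike a DSXM over a stack, it may choose what to push.

**Corollary 5.1.** *Over a fixed alphabet, learning $n$-state deterministic visibly pushdown automata, with such automata as hypotheses, requires $2^{\Omega(n^{1/10})}$ queries or a hypothesis with $2^{\Omega(n^{1/10})}$ states. This holds for targets with two stack symbols, counterexamples of length at most $n$, and hypotheses with any number of stack symbols.*

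PROOF. In the construction for Theorem 5.1, take pushes as calls, pops as returns and $empty$ as an internal letter. Each target language is accepted by its control together with a stack that checks the popped letters.

Lemma 5.3 remains true for the new hypotheses. In a sequence that writes a table, writes a question or shows $y$, every return is matched within that sequence. The state after the sequence therefore depends only on the sequence and the state before it. Moreover, $show(y)$ restores the stack. So $write(x^a)\,show(y)$ and $write(x^a)\,show(y')$ reach the same state and the same stack.

The proof of Lemma 5.4 now applies. The counterexamples on which it relies are frames, and these are shorter than $n$. ∎

**Note 5.1.** Lemma 5.3 covers arbitrary DFAs. The same bound thus holds for learning a DFA that separates the finite languages $L_Z$ and $(R_\Phi\cap\Phi^{\le n})\setminus L_Z$ in the model of [5], since "don't care" answers are independent of the target. In particular, a learner whose conjectures are never larger than a minimal separating DFA needs $2^{\Omega(n^{1/10})}$ queries on some instance with an $n$-state separator.

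A memory of barely superpolynomial growth may be too small for Lemma 5.5. The second puzzle needs only $O(\log n)$ stored bits to defeat any fixed polynomial.

**Lemma 5.6.** *Let $k\ge2$ be a power of two, let $s$ be an integer with $2^s\ge k^2$, and put $b=k^2s$. There is a puzzle with*
$$\beta\le2kb,\qquad w=2^{4b},\qquad \delta=2^{-s/2},\qquad H=2^{(k-1)b}.$$

PROOF. A *key* is a string of $ks$ bits. A table is a list of keys $\sigma_1,\dots,\sigma_{k^2}$, so it has $kb$ bits. A question consists of an index $j\in[k^2]$ and keys $o_1,\dots,o_k$, so it has at most $s+b\le kb$ bits. The answer is $a$ if $o_1,\dots,o_k$ are distinct and $o_a=\sigma_j$. If there is no such $a$, the answer is $\bot$.

A right-to-left scanner stores the question and then $\sigma_j$, in at most $3b$ bits. This gives property 1.

For property 2, build into the scanner a uniformly random function $\eta$ from keys to $\{0,1\}^s$. The scanner stores the values $\eta(\sigma_i)$, the key being read and the question, in at most $4b$ bits. It outputs $a$ if $a$ is the only index with $\eta(o_a)=\eta(\sigma_j)$, and outputs $\bot$ otherwise. If the true answer is $a\in[k]$, then $a$ always satisfies this equation. Some other index satisfies it with probability at most $k2^{-s}\le2^{-s/2}$.

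With fewer than $H$ colours, some colour has more than $2^b\ge k^{k^2}$ tables. At some index $j$ these tables therefore take at least $k$ distinct keys. Using $j$ and these keys as the question gives property 3. ∎

**Theorem 5.2.** *For a finitely generated cancellative monoid $S$, the following are equivalent.*

1. *$S$ is properly learnable.*
2. *Some proper learner has cost polynomial in $n+\ell$, with no limit on its computation.*
3. *$S$ has polynomial growth.*
4. *$S$ embeds in a finitely generated virtually nilpotent group.*

PROOF. The implication $1\Rightarrow2$ is immediate, and $3\Rightarrow4$ is part of Theorem 3.2.

"$2\Rightarrow3$": Suppose the growth is not polynomial. Then $|V|\ge2$. Fix a power of two $k\ge2$. There are infinitely many $s$ such that $b=k^2s$ satisfies
$$\gamma(2^b)>2^{8k^4b}.$$
Indeed, otherwise the monotonicity of $\gamma$ would give $\gamma(\rho)\le(2^{k^2}\rho)^{8k^4}$ for all large $\rho$.

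For a large such $s$, take the puzzle of Lemma 5.6 and $r=2k^3$. Then $D=r\beta\le4k^4b$, so Lemma 5.1 provides a $(D,2^b)$-code. As $k$ is fixed, $\Lambda=O(b2^b)$, and hence $n_0\le2^{6b}$. Also $\delta^{-r}=2^{kb}$. By Lemma 5.4, the cost for $\ell=n=2^{6b}$ is at least
$$2^{(k-1)b}=n^{(k-1)/6}.$$
Since $k$ is arbitrary, no polynomial bounds the cost.

"$4\Rightarrow1$": The memory values reachable in $\ell$ steps lie in a ball of radius $O(\ell)$ in the group. By Theorem 3.2 there are polynomially many of them. So $U=L_Z\cap\Phi^{\le\ell}$ has a DFA of polynomial size, whose states record the control state, the memory value and the number of steps.

Run $L^*$ on $U$. For each conjecture $M$, submit the DSXM $Z'$ obtained by replacing the non-final states of $M$ with $rej$. A counterexample in $L_{Z'}\setminus L_Z$ is accepted by $M$ and lies outside $U$. A counterexample in $L_Z\setminus L_{Z'}$ is realizable, so it has a prefix rejected by $M$, and this prefix lies in $U$. In either case we obtain a counterexample for $L^*$ of length at most $\ell$. The oracle says "yes" at the latest when $L_M=U$, and Theorem 3.1 bounds the time. ∎

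## 6. Chordal memories

We now allow arbitrary hypotheses. It then suffices that the realizable sequences have a small grammar, even if they have no small automaton.

The next lemma applies the learning method for multiplicity tree automata of Habrard and Oncina [25] and Marušić and Worrell [26] to derivation trees. See [27] for related rank arguments on nested words. We include the proof because all queries must stay inside the language of the grammar.

**Lemma 6.1.** *Let $\mathcal G$ be a given context-free grammar in Chomsky normal form, with $N$ nonterminals, generating a set $R\subseteq\Phi^{\le\ell}$ of non-empty sequences. Let $M$ be an unknown DFA with at most $n$ states. A circuit for $L_M\cap R$ can be learned deterministically in time polynomial in $n$, $\ell$ and the size of $\mathcal G$, from at most $n^2N$ counterexamples and membership queries on $R$ only.*

PROOF. We work over the field with two elements. Let $\chi$ be the characteristic function of $L_M$, and let $X_0$ be the start symbol. A *context* of a nonterminal $X$ is a pair $(x,y)$ of terminal sequences such that $X_0$ derives $xXy$.

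For each $X$, the learner keeps a square observation table. Its rows are sequences $u^X_1,u^X_2,\dots$ derived from $X$, its columns are contexts $(x,y)$ of $X$, and its entries are $\chi(xu^X_iy)$. Each table starts empty and is kept invertible. We have
$$\chi(xuy)=\sum_{q,q'}\mathbf 1[h(q,u)=q']\cdot\mathbf 1[h(q_0,x)=q\text{ and }h(q',y)\in F],$$
so a table has rank, and hence order, at most $n^2$.

For $u$ derived from $X$, let $\alpha^X(u)$ be the unique vector such that
$$\chi(xuy)=\sum_i\alpha^X_i(u)\,\chi(xu^X_iy)\tag{1}$$
for all stored contexts. A *defect* of $X$ is such a $u$ together with a context of $X$ for which (1) fails. Adding them as a new row and column keeps the table invertible. Indeed, subtracting the combination in (1) turns the new row into $(0,\dots,0,1)$.

The hypothesis rejects all sequences outside $R$. For $p\in R$, it finds a derivation tree by a fixed polynomial time parser and labels the nodes with vectors, from the leaves upwards.

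- A node with rule $X\to\phi$ has label $\alpha^X(\phi)$.
- A node with rule $X\to YY'$, whose children have labels $\xi$ and $\zeta$, has label $\sum_{i,j}\xi_i\zeta_j\,\alpha^X(u^Y_iu^{Y'}_j)$.

If the root has label $\xi$, the output is $\sum_i\xi_i\,\chi(u_i^{X_0})$. The coefficients are obtained beforehand by polynomially many queries, so a circuit for the hypothesis can be built in polynomial time.

Every counterexample $p$ lies in $R$, and we show that it yields a defect. If the root has label $\alpha^{X_0}(p)$, then $p$ and $(\epsilon,\epsilon)$ form a defect of $X_0$.

Otherwise, take a lowest node whose label differs from the vector $\alpha$ of the sequence that it derives. Its rule has the form $X\to YY'$. Its children derive some $u$ and $u'$, and have labels $\xi=\alpha^Y(u)$ and $\zeta=\alpha^{Y'}(u')$. Since the table of $X$ is invertible, some stored context $(x,y)$ satisfies
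$$\chi(xuu'y)\ne\sum_{i,j}\xi_i\zeta_j\,\chi(xu^Y_iu^{Y'}_jy).$$
Hence either $u$ and $(x,u'y)$ form a defect of $Y$, or $u'$ and $(xu^Y_i,y)$ form a defect of $Y'$ for some $i$. If neither were the case, two applications of (1) would give equality.

Polynomially many queries locate the defect, and each of them is on a sequence generated by $\mathcal G$. Every counterexample thus enlarges a table, which can happen at most $n^2N$ times. ∎

The next lemma represents a chordal memory by a single stack of counter tuples. It uses the decomposition along cliques known for chordal graph groups [28], and extends the idea of the pushdown simulation that Lohrey and Zetzsche [13] give for transitive forests.

**Lemma 6.2.** *Let $G$ be a fixed chordal graph and $\Phi=\Phi_{S_G}$. A grammar in Chomsky normal form for the non-empty sequences of $R_\Phi\cap\Phi^{\le\ell}$ can be built in time polynomial in $\ell$.*

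PROOF. Fix a clique tree. We construct a pushdown automaton whose state holds a node $B$ and counters $c_v\in\{0,\dots,\ell\}$ for $v\in B$. Its stack holds records
$$(B_0,B_1,t_1),\ (B_1,B_2,t_2),\ \dots,\ (B_{j-1},B_j,t_j).$$
Here $B_0,\dots,B_j=B$ is a walk in the tree, and $t_i$ is a product of letters of $B_{i-1}\setminus B_i$, stored as a vector of exponents. The configuration represents the trace
$$t=t_1\cdots t_j\prod_{v\in B}v^{c_v}.$$
Initially there are no records and all counters are zero. We maintain the invariant
$$B_{i+1}=B_{i-1}\ \Longrightarrow\ t_{i+1}\ne1.\tag{2}$$

The automaton can pass from $B$ to a neighbouring node $B'$ without reading input. It keeps the counters of $B\cap B'$. Let $t'=\prod_{v\in B\setminus B'}v^{c_v}$.

- If $t'=1$ and the top record has the form $(B',B,t'')$, it pops this record and loads $t''$ into the counters of $B'\setminus B$.
- Otherwise it pushes $(B,B',t')$ and sets the counters of $B'\setminus B$ to zero.

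Both steps preserve $t$ and (2).

We claim that, for $v\in B$, we have $v\in top(t)$ if and only if $c_v>0$. The condition is sufficient because $B$ is a clique.

Suppose $c_v=0$. If $v$ occurs in no record, then $v\notin top(t)$. Otherwise let $t_i$ be the last product in which it occurs. Then $v\in B_{i-1}\setminus B_i$, so all nodes containing $v$ lie on the $B_{i-1}$ side of the tree edge $B_{i-1}B_i$. Since $v\in B$, the walk later returns to $B_{i-1}$.

Among the nodes visited from step $i$ until the first such return, let $B_e$ be one farthest from $B_{i-1}$. Then $B_{e-1}=B_{e+1}$ is the neighbour of $B_e$ in the direction of $B_{i-1}$. By (2), the product $t_{e+1}$ contains a letter $u\in B_e\setminus B_{e+1}$. All nodes containing $u$ lie on the $B_e$ side of the edge $B_eB_{e+1}$, and hence on the $B_i$ side of $B_{i-1}B_i$. No node contains both $u$ and $v$, so they are distinct and non-adjacent. As $u$ occurs after the last $v$, we get $v\notin top(t)$. This proves the claim.

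To process $push_v$, $pop_v$ or $none_v$, the automaton passes to a node containing $v$. It then increments $c_v$, decrements it if positive, or checks that it is zero, respectively. By the claim, it blocks exactly when the operation is undefined. Its state also records the length of $t$, which decides $empty$, and the number of symbols read, which may not exceed $\ell$.

There are polynomially many states and stack symbols. The standard conversions to a grammar and then to Chomsky normal form [29] take polynomial time. ∎

**Theorem 6.1.** *If $G$ is chordal, then $S_G$ is learnable by a deterministic algorithm.*

PROOF. Apply Lemma 6.1 to $M_Z$ and the grammar of Lemma 6.2. Add the empty sequence, which always belongs to $L_Z$, to each hypothesis. ∎

## 7. Memories with an induced cycle

Let $C$ be an induced cycle of $G$ of length at least 4. If its length exceeds 4, it does not provide two independent stacks. We show that it can nevertheless hold any fixed number of integers and read them repeatedly, by rearranging them in the manner of the Towers of Hanoi.

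**Definition 7.1.** *A sequence over $C$ is* reduced *if it has no factor $vuv$ in which $v$ is a letter and $u$ is a possibly empty sequence of neighbours of $v$. A* move *replaces a reduced trace $tv$ by a reduced trace $tv'$, where $v,v'\in C$.*

Exchanging consecutive commuting letters preserves the existence of such a factor, so being reduced is a property of the trace. Moreover, $tv$ is reduced if and only if $t$ is reduced and $v\notin top(t)$. Every reduced trace can be extended to a longer one, since $C$ is not a clique. Every move can be undone by a move.

**Lemma 7.1.** *Let $tu$ and $tu'$ be reduced traces over $C$, where $u$ and $u'$ are sequences of the same length $k$. Then moves transform $tu$ into $tu'$.*

PROOF. We use induction on $k$, for all $t$. The cases $k\le1$ are immediate, so let $k\ge2$.

For $v\in C\setminus top(t)$, let $E_v$ be the set of reduced traces $tvu''$ with $u''$ of length $k-1$. By the induction hypothesis for $tv$, any two members of $E_v$ are connected by moves.

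If $v,v'\in C\setminus top(t)$ are adjacent, then $tvv'=tv'v$ is reduced. Extending this trace shows that $E_v\cap E_{v'}\ne\emptyset$. Now $top(t)$ is a clique, and a cycle stays connected when a clique is removed. Hence the union of the sets $E_v$ is connected by moves. It contains $tu$ and $tu'$. ∎

A *layout* is a reduced trace $v_1\cdots v_k$ whose occurrences carry distinct *register* numbers $i_1,\dots,i_k\in[k]$. These numbers travel with the letters when letters commute. For positive integers $x=(x_1,\dots,x_k)$, the layout represents the memory value
$$v_1^{x_{i_1}}\cdots v_k^{x_{i_k}}.$$
A move from $tv$ to $tv'$ changes the letter of one register $i$, and we say that it *visits* $i$. Consider the sequence
$$pop_v^{\,j}\;none_v\;push_{v'}^{\,j}.\tag{3}$$
We have $v\notin top(t)$, and raising letters to positive powers does not change $top$. So (3) can be executed exactly when $j=x_i$, and it then produces the value represented by the new layout.

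**Lemma 7.2.** *For every layout there is a finite sequence of moves, called a* tour*, that visits every register and restores the layout.*

PROOF. Let register $i$ have letter $v$. The two neighbours of $v$ on $C$ are non-adjacent, so a sequence of length $k$ that alternates between them is reduced. By Lemma 7.1 it can be reached by moves. It does not contain $v$, so one of these moves visits $i$. Undo the moves, and repeat for each register. ∎

A finite control can evaluate a branching program if its input is repeated often enough. This idea underlies the hardness of learning automata from examples [30, 31]. Angluin and Kharitonov [32] use signatures to make membership queries useless. Here the memory itself prevents a query from changing the input between repetitions.

**Theorem 7.1.** *Under Assumption 3.1, if $G$ is not chordal, then $S_G$ is not learnable.*

PROOF. Suppose a learner runs in time at most $n^e$ for large $\ell=n$, where $e$ is a positive integer. Put $k=e(2d+2)+2$. Fix a layout of length $k$ that alternates between two non-adjacent vertices of $C$, and fix a tour for it. These choices do not depend on $\lambda$.

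For large $\lambda$, put $n=\lambda^{2d+2}$ and let $N$ be the least power of two with $N\ge\lambda$. Identify each $x\in[N]^k$ with its encoding in $k\log N$ bits, padded with zeros to length $\lambda$.

Let $W(x)$ be the sequence that pushes the value representing $x$, performs $\lambda^d$ tours by means of (3), and ends with one fixed push. It has length $O(\lambda^{d+1})$, which is less than $n$. Its initial pushes determine $x$. The set $P$ of proper prefixes of the sequences $W(x)$ is decidable in time polynomial in $\lambda$.

For each key $s$, we define a DSXM $Z_s$ that follows this schedule. It allows any initial exponents in $[N]$. In each move it allows any $j\in[N]$, counting the pops and requiring equally many pushes.

The machine also keeps a current node of the branching program for $F_s$, in which the padding bits have been fixed. At the test $none_v$ of a move, it knows the value $j$ of the visited register. If the current node tests a bit of this register, the machine advances along the corresponding edge. Each tour advances the program at least once until a sink is reached, so $\lambda^d$ tours suffice. The last push is allowed only if the sink has value 1.

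The control records a position in the schedule, a counter and a program node. It thus has $O(\lambda^d\cdot N\cdot\lambda^d)$ states, which is at most $n$. A wrong value of $j$ blocks (3) at a pop or at the test, before the sequence leaves $P$. Therefore
$$L_{Z_s}=P\cup\{W(x)\mid F_s(x)=1\}.$$

Given an oracle for a function $f$, a distinguisher simulates the learner on $(n,n)$ for $n^e$ steps.

- It answers a membership query on $W(x)$ with $f(x)$, and any other membership query according to $P$.
- On an equivalence query, it takes the first $\lambda$ points $x\in[N]^k$ at which it has not yet evaluated $f$. If the hypothesis gives $W(x)$ the value $f(x)$ for all of them, it stops with output 1. Otherwise it returns some $W(x)$ on which they differ.

If the simulation ends in any other way, the output is 0. There are enough unused points, since $N^k\ge\lambda^2n^e$.

If $f=F_s$, every answer given is correct for $Z_s$. The distinguisher outputs 1 no later than the first correct hypothesis, and so with probability at least $2/3$. If $f$ is uniformly random, each hypothesis passes its test with probability $2^{-\lambda}$, so the output is 1 with probability at most $n^e2^{-\lambda}$. The distinguisher runs in polynomial time, which contradicts Assumption 3.1. ∎

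**Theorem 7.2.** *Let $G$ be a finite simple graph with at least one vertex.*

1. *If $G$ is complete, then $S_G$ is both learnable and properly learnable.*
2. *If $G$ is chordal but not complete, then $S_G$ is learnable, but every proper learner has cost $2^{\Omega(n^{1/10})}$ when $\ell=n$.*
3. *If $G$ is not chordal, then the same lower bound holds and, under Assumption 3.1, $S_G$ is not learnable.*

PROOF. If $G$ is complete, then $S_G$ is free commutative and has polynomial growth, so Theorem 5.2 applies. Otherwise two non-adjacent vertices freely generate a free monoid, so Theorem 5.1 applies. The statements about arbitrary hypotheses are Theorems 6.1 and 7.1. ∎

## 8. Conclusions

For cancellative memories, a learner that must return a deterministic stream X-machine of the given type can run in polynomial time only when the unfolded memory has polynomial size. The difficulty is already present in the queries, before any minimisation is attempted. A learner that may use another representation does strictly better. It handles a stack with any fixed number of counters and, more generally, every chordal memory. Under Assumption 3.1, it handles no other partially commutative memory.

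Several problems remain. We have not optimised the exponent $1/10$, and enumeration of all machines gives the upper bound $2^{O(n\log n)}$ on the cost. The classification for arbitrary hypotheses is open for general groups and cancellative monoids. Finally, Lemma 6.1 applies to any small grammar of realizable sequences, and it would be useful to know which systems of communicating stream X-machines admit one.

## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, Inf. Comput. 75 (1987) 87–106.

[2] M. Holcombe, F. Ipate, Correct Systems: Building a Business Process Solution, Springer, 1998.

[3] F. Ipate, M. Gheorghe, R. Lefticaru, Fundamental results for learning deterministic extended finite state machines from queries, Theor. Comput. Sci. 862 (2021) 160–173.

[4] Y. Chen, A. Farzan, E. M. Clarke, Y. Tsay, B. Wang, Learning minimal separating DFAs for compositional verification, in: TACAS, 2009, pp. 31–45.

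[5] J. Laumen, L. Snel, F. Vaandrager, An $L^{\#}$ based algorithm for active learning of minimal separating automata, arXiv:2605.15294, 2026.

[6] P. Mathew, V. Penelle, A. V. Sreejith, Learning deterministic one-counter automata in polynomial time, arXiv:2503.04525, 2025.

[7] R. Alur, P. Madhusudan, Visibly pushdown languages, in: STOC, 2004, pp. 202–211.

[8] M. Isberner, Foundations of Active Automata Learning: An Algorithmic Perspective, Ph.D. thesis, TU Dortmund, 2015.

[9] O. Gauwin, A. Muscholl, M. Raskin, Minimization of visibly pushdown automata is NP-complete, Log. Methods Comput. Sci. 16 (1) (2020).

[10] J. Michaliszyn, J. Otop, Learning deterministic visibly pushdown automata under accessible stack, in: MFCS, 2022.

[11] M. Lohrey, B. Steinberg, The submonoid and rational subset membership problems for graph groups, J. Algebra 320 (2008) 728–755.

[12] G. Zetzsche, The emptiness problem for valence automata over graph monoids, arXiv:1710.07528, 2017.

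[13] M. Lohrey, G. Zetzsche, The complexity of knapsack in graph groups, arXiv:1610.00373, 2016.

[14] F. Gavril, The intersection graphs of subtrees in trees are exactly the chordal graphs, J. Combin. Theory Ser. B 16 (1974) 47–56.

[15] J. A. Wolf, Growth of finitely generated solvable groups and curvature of Riemannian manifolds, J. Differential Geom. 2 (1968) 421–446.

[16] M. Gromov, Groups of polynomial growth and expanding maps, Publ. Math. IHÉS 53 (1981) 53–78.

[17] R. I. Grigorchuk, Semigroups with cancellations of degree growth, Mat. Zametki 43 (1988) 305–319.

[18] M. Naor, O. Reingold, Number-theoretic constructions of efficient pseudo-random functions, J. ACM 51 (2004) 231–262.

[19] D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$, J. Comput. Syst. Sci. 38 (1989) 150–164.

[20] F. Ipate, Learning finite cover automata from queries, J. Comput. Syst. Sci. 78 (2012) 221–244.

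[21] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

[22] D. Angluin, Negative results for equivalence queries, Mach. Learn. 5 (1990) 121–150.

[23] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (1996) 840–862.

[24] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, 1997.

[25] A. Habrard, J. Oncina, Learning multiplicity tree automata, in: ICGI, 2006, pp. 268–280.

[26] I. Marušić, J. Worrell, Complexity of equivalence and learning for multiplicity tree automata, J. Mach. Learn. Res. 16 (2015) 2465–2500.

[27] N. Labai, J. A. Makowsky, Hankel matrices for weighted visibly pushdown automata, arXiv:1512.02430, 2015.

[28] C. Droms, Graph groups, coherence, and three-manifolds, J. Algebra 106 (1987) 484–489.

[29] J. E. Hopcroft, R. Motwani, J. D. Ullman, Introduction to Automata Theory, Languages, and Computation, 2nd ed., Addison-Wesley, 2001.

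[30] L. Pitt, M. K. Warmuth, Prediction-preserving reducibility, J. Comput. Syst. Sci. 41 (1990) 430–467.

[31] M. Kearns, L. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, J. ACM 41 (1994) 67–95.

[32] D. Angluin, M. Kharitonov, When won't membership queries help?, J. Comput. Syst. Sci. 50 (1995) 336–355.
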